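# Variational Structure Does Not Remove the Covering Error of Operator Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error bound for variationally mimetic operator networks contains a covering error, which becomes small only for exponentially large training sets. We show that for nonlinear problems this cost is real. The example is planar elasticity with a local, strongly convex energy of quadratic growth, whose stress law is an arbitrarily small Hölder perturbation of Hooke's law. Its solution operator is Lipschitz. Nevertheless, for loads in the unit ball of $C^s$ with $s$ large, there is one medium for which every operator network of accuracy $\epsilon$ has size at least $\exp(\epsilon^{-2/(s+70)})$. Learning an unknown medium from data of finite accuracy requires a comparable number of solutions. Plain covering achieves $\exp(C\epsilon^{-2/s})$, so locality, convexity and the variational form together are worth at most a fixed number of derivatives of the input. For uniformly elliptic Lipschitz laws, the same construction gives a cost exponential in a power of the contrast. The proof embeds the sum-check protocol for interactive proofs in a hierarchical network of fibers.

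## 1 Introduction

Operator networks approximate the map from the data of a partial differential equation (PDE) to its solution. The variationally mimetic operator network (VarMiON) of Patel, Ray, Abdelmalik, Hughes and Oberai [1] takes its architecture from the discrete weak form. For a linear problem it summarizes the medium by a small matrix, which acts as a coarse inverse stiffness matrix. For a nonlinear problem a network takes the place of that matrix.

The error estimate in [1], proved for linear problems, contains a *covering error*: the distance from a test input to the nearest training input. Reducing it to $\epsilon$ for all $C^s$ inputs on a planar domain takes about $\exp(\epsilon^{-2/s})$ samples. The experiments in [1] suggest that variational structure greatly reduces the need for coverage. An error theory for nonlinear problems is left open there.

Later theory has followed two lines. For abstract classes of Lipschitz or finitely differentiable operators, exponentially many parameters, samples and bits are necessary [2, 3, 4]. The hard operators in these results are not required to solve any PDE.

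For operators that do solve a PDE, the results are largely positive. Unknown linear elliptic equations with rough coefficients can be learned from polylogarithmically many solutions [5, 6]. Networks that emulate numerical schemes achieve algebraic rates for many nonlinear equations [7, 8, 9], and the lower bounds for the PDE classes in [9] are algebraic too. Learned coarse models for nonlinear elliptic problems in rough media are studied numerically in [10]. The survey [11] asks for practically relevant classes of operators with algebraic sample complexity, and convex variational problems are a natural candidate.

This paper asks whether a local, convex and stable variational formulation is enough to beat the covering bound. It is not. For the elastic energy (2.1) below, with a Hölder stress law and $s$ large, we prove the following in Theorem 4.6.

1. **Network size.** For one fixed medium, every operator network of accuracy $\epsilon$ has size at least $\exp(\epsilon^{-2/(s+70)})$. The medium may be known, the weights may be arbitrary real numbers, and the choice of sensors and basis functions is unrestricted.
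2. **Training data.** Every adaptive, randomized method that learns an unknown medium from solutions of $L^2$ accuracy $\epsilon_h$ needs at least $\epsilon_h^3\exp(\epsilon^{-2/(s+70)})$ of them.
3. **Coarse models.** Any description of the medium that determines its response to accuracy $\epsilon$ needs $\exp(\epsilon^{-2/(s+70)})$ bits in the worst case. Thus the coarse inverse stiffness matrix has no nonlinear counterpart of polynomial size.

Exponential bounds also hold for every $s\ge1$. For Lipschitz stress laws, no bound can be polynomial jointly in $1/\epsilon$ and the ellipticity contrast.

A rough medium can store a table with $2^M$ entries. The difficulty is to read the table with smooth loads. A region that stores one entry has exponentially small area, and at moderate strains it contributes exponentially little energy. We therefore spread every entry over the whole microstructure by an error-correcting code. The displacement then plays the role of a prover in an interactive proof, successive scales are the rounds, and position within a cell is the verifier's random choice.

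The protocol is a form of the sum-check protocol [12, 13], and writing it as a linear program follows the classical treatment of sequential decisions [14]. Nets of inextensible cords go back to Rivlin [15]. The closest result in mechanics known to us is that of Camar-Eddine and Seppecher [16], who obtain general nonlocal quadratic energies from elastic media of unbounded contrast. Rothvoß [17] used counting of subsets of the cube to rule out small linear programs. The new step here is to realize a linear program of exponential size in the plane with only polynomial losses in strain and stress.

Section 2 introduces the PDE, and Section 3 the networks and the covering bound. Section 4 proves the lower bounds. Section 5 gives two extensions, and Section 6 concludes.

## 2 PDE model and training data

Let $\Omega=(0,1)^2$, with coordinates $(x,y)$ and unit vectors $e_1,e_2$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2(\Omega)$ inner product and norm. The strain of a displacement $u$ is $E(u)=\frac12(\nabla u+\nabla u^\top)$. Constants $C$ are absolute unless they carry a subscript.

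A *medium* is a pair $\theta=(\theta_1,\theta_2)$ of measurable fields of symmetric $2\times2$ matrices with Frobenius norm $|\theta_i|\le1$. Fix $\alpha\in[0,1]$ and $\mu>0$, and set

$$
\Pi_f(u)=\int_\Omega\Big(\tfrac12|E(u)|^2+\mu\,|\theta_1:E(u)|^{1+\alpha}+\mu\,(\theta_2:E(u))_+^{1+\alpha}\Big)-(f,u).\tag{2.1}
$$

This describes an elastic sheet with two reinforcements, the second of which acts on one side only, as a cable does. The solution operator $\mathcal S_\theta$ maps $f\in L^2(\Omega;\mathbb R^2)$ to the unique minimizer of $\Pi_f$ in $H_0^1(\Omega;\mathbb R^2)$.

For $0<\alpha<1$, the stress is $E(u)$ plus a monotone term whose $C^{0,\alpha}$ seminorm in the strain is at most $C\mu$. For $\alpha=1$, the stress law is uniformly elliptic with contrast at most $1+4\mu$. The case $\alpha=0$ is a yield-stress model.

**Lemma 2.1.** *For every medium, $\mathcal S_\theta0=0$ and*

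$$
\|\mathcal S_\theta f-\mathcal S_\theta f'\|\le\|\nabla(\mathcal S_\theta f-\mathcal S_\theta f')\|\le\|f-f'\|.
$$

*Proof.* The functional $\Pi_f-\frac12\|E(\cdot)\|^2$ is convex. Hence the minimizer $u$ of $\Pi_f$ satisfies $\Pi_f(u')\ge\Pi_f(u)+\frac12\|E(u-u')\|^2$ for all $u'$. Take $u'=\mathcal S_\theta f'$ and add the symmetric inequality to get $\|E(u-u')\|^2\le(f-f',u-u')$. Conclude with $\|\nabla w\|^2\le2\|E(w)\|^2$ and $\|w\|\le\frac14\|\nabla w\|$, which hold on $H_0^1$. ∎

For an integer $s\ge1$, let $\mathcal F_s$ be the set of loads in $C^s(\overline\Omega;\mathbb R^2)$ whose derivatives of orders $0,\dots,s$ are bounded by one. A map $\widehat{\mathcal S}$ is *$\epsilon$-accurate for $\theta$* if

$$
\sup_{f\in\mathcal F_s}\|\widehat{\mathcal S}f-\mathcal S_\theta f\|\le\epsilon .
$$

### 2.1 Training data

As in [1], training solutions carry an error $\epsilon_h\in(0,1]$.

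**Definition 2.2.** A *learning method with $J$ samples* chooses loads $f_1,\dots,f_J$ with $\|f_j\|\le1$, possibly adaptively and at random. It receives fields $u_j^h$ with $\|u_j^h-\mathcal S_\theta f_j\|\le\epsilon_h$ and returns a map $\widehat{\mathcal S}$. It *has accuracy $\epsilon$* if, for every medium and every admissible rule for producing the $u_j^h$, the result is $\epsilon$-accurate with probability at least $1/2$.

One admissible rule is *rounding*. Average the solution on a square grid whose mesh size is a small multiple of $\epsilon_h$, and round each component to a multiple of $\epsilon_h/4$. By Lemma 2.1 the error is at most $\epsilon_h$. There are $O(\epsilon_h^{-2})$ averages, each of size $O(\epsilon_h^{-1})$. A rounded solution therefore takes at most $C\epsilon_h^{-3}$ bits.

## 3 Operator networks and the covering bound

A *program* is a finite list of steps. Each step introduces a real constant, or applies one of $+,-,\times,/,\exp,\mathrm{ReLU}$ to inputs or earlier values. Division by zero returns zero.

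**Definition 3.1.** An *operator network of size at most $T$* is a map

$$
\widehat{\mathcal S}f=\sum_{i=1}^p\mathcal N_i(\mathcal Pf)\,\tau_i .
$$

Here $\mathcal P$ is any linear map from loads to $\mathbb R^k$, the $\tau_i$ are any elements of $L^2(\Omega;\mathbb R^2)$, and $k,p\le T$. The map $\mathcal N$ is computed by a program of at most $T$ steps.

This includes the nonlinear VarMiON and VarMiON-c of [1], as well as DeepONet, PCA-Net and discretized Fourier neural operators, with ReLU, sigmoid or tanh activations. The following covering bound uses nothing about the PDE except Lemma 2.1.

**Proposition 3.2.** *Let $0<\epsilon<1/2$ and $\epsilon_h\le\epsilon/2$. For every medium, accuracy $\epsilon$ can be reached with network size, number of samples and number of stored bits each at most $\exp(C_s\epsilon^{-2/s})$.*

*Proof.* By [18], $\mathcal F_s$ has an $\epsilon/4$-net $f_1,\dots,f_J$ in the uniform norm with $\log J\le C_s\epsilon^{-2/s}$. Returning the training solution of the nearest $f_j$ is $\epsilon$-accurate. Rounding these solutions to accuracy $\epsilon/2$ gives the bound on bits.

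For the network, let $\mathcal P$ sample on a sufficiently fine grid of $O(\epsilon^{-2})$ sensors. Let $d_j$ be the maximum of $|f-f_j|^2$ over the sensors, and set $w_j=\min\{1,(2-16d_j/\epsilon^2)_+\}$. Some $w_j$ equals one, and $w_j>0$ implies $\|f-f_j\|\le\epsilon$. Hence $\sum_jw_j\prod_{i<j}(1-w_i)\,\mathcal S_\theta f_j$ is a convex combination of fields within $\epsilon$ of $\mathcal S_\theta f$. It is a network of size $O(J\epsilon^{-2})$. ∎

**Remark 3.3.** For a quadratic energy with the same coercivity this bound is very wasteful. The solution operator $\mathcal S$ is then linear, symmetric and bounded from $L^2$ to $H^1$. If $P_h$ projects onto piecewise constants, then $\|\mathcal S-P_h\mathcal SP_h\|_{L^2\to L^2}\le Ch$. A matrix of order $O(\epsilon^{-2})$ suffices, however fine the microstructure and however stiff its phases.

## 4 Error analysis

Fix $M\ge2$ and a table $B:\{0,1\}^M\to\{0,1\}$. We construct smooth loads $f_v$, $v\in\{0,1\}^M$, and a medium that yields to $f_v$ when $B(v)=1$ and resists it when $B(v)=0$. The reinforcements enter through the *defect*

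$$
Z_\theta(u)=|\theta_1:E(u)|+(\theta_2:E(u))_+ .
$$

### 4.1 A linear program that verifies the table

Choose a prime $q$ with $2M\le q\le4M$. Let $\widetilde B$ be the multilinear polynomial over the field $\mathbb F_q$ that agrees with $B$ on $\{0,1\}^M$.

Consider a rooted tree with levels $0,\dots,M$. Every node that is not a leaf has $q^2$ children. They carry labels in $\mathbb F_q$, each label occurring $q$ times. A node $\nu$ at level $i$ determines the labels $r_1,\dots,r_i$ on its path from the root. Given $v\in\{0,1\}^M$, put

$$
z_\nu=\widetilde B(r_1,\dots,r_i,v_{i+1},\dots,v_M),
$$

and, for $i<M$,

$$
\pi_\nu(r)=\widetilde B(r_1,\dots,r_i,r,v_{i+2},\dots,v_M).
$$

Then $\pi_\nu$ is affine, $\pi_\nu(v_{i+1})=z_\nu$, and $\pi_\nu(r)=z_{\nu'}$ for a child $\nu'$ with label $r$. At the root, $z_\nu=B(v)$. At a leaf, $z_\nu$ does not depend on $v$.

Informally, a prover claims a value for $z_\nu$ and supports the claim with an affine function $\pi$. This commits the prover to the claim $\pi(r)$ at each child. A false claim leads to false claims at almost all children, and claims at the leaves can be checked directly.

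To express this by inequalities, give each node the real variables

$$
a_{j,b},\qquad m_z,\qquad n_{b,\pi}.
$$

Here $1\le j\le M$, $b\in\{0,1\}$, $z\in\mathbb F_q$, and $\pi$ runs over the $q^2$ affine maps of $\mathbb F_q$. The variables are weights on address bits, claims and messages. There are also $2M+1$ *input variables* $p_0$ and $p_{j,b}$.

A node $\nu$ at level $i$ *owns* the following inequalities, for all values of the free indices. Primes denote the variables of an arbitrary child, whose label is $r$.

$$
\begin{array}{lll}
\text{(C0)}&\text{every variable of }\nu\text{ is}\ge0,&\\
\text{(C1)}&m_z\le\sum_{(b,\pi):\,\pi(b)=z}n_{b,\pi}&(i<M),\\
\text{(C2)}&\sum_\pi n_{b,\pi}\le a_{i+1,b}&(i<M),\\
\text{(C3)}&\sum_{(b,\pi):\,\pi(r)=z}n_{b,\pi}\le m'_z&(i<M),\\
\text{(C4)}&a'_{j,b}\le a_{j,b}&(i<M),\\
\text{(C5)}&m_z\le0\ \text{ if }z\ne\widetilde B(r_1,\dots,r_M)&(i=M),\\
\text{(C6)}&p_0\le m_1,\quad a_{j,b}\le p_{j,b}&(i=0).
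\end{array}
$$

Write the whole system as $AX\le0$. The matrix $A$ has entries in $\{0,\pm1\}$ and does not depend on $v$.

For any vector $X$, let $\delta_\nu\ge0$ be the largest violation of an inequality owned by $\nu$. Let $\delta_i$ be the mean of $\delta_\nu$ over level $i$, and put $\Delta=\sum_{i=0}^M\delta_i$. Define the objective

$$
\Gamma_v(X)=p_0-2\sum_{j=1}^Mp_{j,1-v_j}.
$$

**Lemma 4.1.** *If $B(v)=1$, there is a $0/1$ vector $X$ with $AX\le0$ and $\Gamma_v(X)=1$. If $B(v)=0$, then $\Gamma_v(X)\le Cq^2\Delta$ for every $X$.*

*Proof.* If $B(v)=1$, set $p_0=p_{j,v_j}=1$. At each node set $a_{j,v_j}=m_{z_\nu}=1$ and, if $i<M$, also $n_{v_{i+1},\pi_\nu}=1$. Set all other variables to zero. The identities for $\pi_\nu$ and $z_\nu$ give (C0)–(C6).

Now let $B(v)=0$. Replace all node variables by their positive parts, and keep the original meaning of $\delta_\nu$. This does not change $\Gamma_v$, and each variable of $\nu$ increases by at most $\delta_\nu$. Afterwards (C2) holds up to $(q^2+1)\delta_\nu$, (C3) up to $(2q+1)\delta_\nu$, and the other inequalities up to $2\delta_\nu$.

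Let $F_\nu=\sum_{z\ne z_\nu}m_z$ be the weight of the false claims at $\nu$. For $i<M$, put $b=v_{i+1}$ and $G_\nu=\sum_{\pi\ne\pi_\nu}n_{b,\pi}$. Sum (C1) over $z\ne z_\nu$, use $\pi_\nu(b)=z_\nu$, and apply (C2) to the bit $1-b$. This gives

$$
F_\nu\le a_{i+1,1-b}+G_\nu+Cq^2\delta_\nu .
$$

For a child $\nu'$ with label $r$, summing (C3) over $z\ne\pi_\nu(r)$ gives

$$
F_{\nu'}\ge\sum_{\pi:\,\pi(r)\ne\pi_\nu(r)}n_{b,\pi}-Cq^2\delta_\nu .
$$

Two distinct affine maps agree at no more than one point. So the mean of $F_{\nu'}$ over the children is at least $(1-1/q)G_\nu-Cq^2\delta_\nu$.

Let $F_i$ and $\bar a_i\ge0$ be the means over level $i$ of $F_\nu$ and $a_{i+1,1-v_{i+1}}$. We have shown

$$
F_i\le\bar a_i+(1-1/q)^{-1}F_{i+1}+Cq^2\delta_i .
$$

By (C5), $F_M\le2q\delta_M$. By (C4) and (C6), $\bar a_i\le p_{i+1,1-v_{i+1}}+4\Delta$. Since $(1-1/q)^{-M}\le2$, iteration yields

$$
F_0\le2\sum_{i<M}\bar a_i+Cq^2\Delta\le2\sum_jp_{j,1-v_j}+Cq^2\Delta .
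$$

At the root the claim $1$ is false, so (C6) gives $p_0\le F_0+2\delta_0$. ∎

Only the *mean* violation on each level appears in this bound. That is what will allow an area integral to control it.

### 4.2 Linear inequalities as strain constraints

A *register* is an open rectangle $R=I\times Y$ with a chosen open interval $I^\circ\Subset I$, its core. Its *dimensions* are $|Y|$, $|I^\circ|$ and the lengths of the two components of $I\setminus I^\circ$. A *duct* is an open rectangle $S=K\times L$ with a core $L^\circ\Subset L$. Its dimensions are $|K|$, $|L^\circ|$ and the lengths of the two components of $L\setminus L^\circ$.

A *$P$-regular layout* of a matrix $A$ with entries in $[-1,1]$ assigns a register $R_k\subset\Omega$ to each column and a duct $S_l\subset\Omega$ to each row, subject to three conditions.

- **(L1)** The registers are pairwise disjoint, and so are the ducts. If $S_l$ meets $R_k$, written $k\sim l$, then $K_l\subset I_k^\circ$ and $Y_k\subset L_l^\circ$.
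- **(L2)** $A_{lk}\ne0$ only if $k\sim l$.
- **(L3)** Any two dimensions of one rectangle, or of two rectangles that meet, have ratio at most $P$.

Fix $\beta,g\in C_c^\infty(0,1)$ with $\beta\ge0$, $\int\beta=1$ and $\int(g')^2=1$. Let $\beta_I$ denote $\beta$ rescaled to a probability density on an interval $I$. Put $h_k=|Y_k|$, $w_l=|K_l|$, and

$$
g_k(y)=h_k\,g\Big(\frac{y-\inf Y_k}{h_k}\Big),\qquad f_k=-h_k^{-1}\beta_{I_k^\circ}(x)\,g_k''(y)\,e_1,\qquad X_k(u)=(f_k,u).\tag{4.1}
$$

A register stores a number as the amplitude of a horizontal shear. A duct contains a curved cable, and the shape of the cable determines which linear combination of these amplitudes stretches it.

**Lemma 4.2.** *For every $P$-regular layout there is a medium $\theta$ with the following properties.*

*(a) If $AX\le0$ and all $|X_k|\le1$, there is a smooth $\varphi$, compactly supported in the union of the rectangles, with*

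$$
X(\varphi)=X,\qquad Z_\theta(\varphi)=0,\qquad\|\nabla\varphi\|_\infty\le CP^3 .
$$

*(b) For every $u\in H_0^1$ and every row $l$,*

$$
(AX(u))_l\le CP^2w_l^{-2}\int_{S_l^*}Z_\theta(u),\qquad S_l^*=S_l\cup\bigcup_{k\sim l}R_k .
$$

*Proof.* **The medium.** Let $\theta_1=e_1\otimes e_1$ on $\bigcup_kI_k^\circ\times Y_k$, and $\theta_1=0$ elsewhere.

Fix a duct $S=S_l$ and drop its index where possible. By (L1), the intervals $Y_k$ with $k\sim l$ are disjoint subsets of $L^\circ$. Cut $K$ into seven equal open intervals $K^1,\dots,K^7$, and write $\beta_j=\beta_{K^j}$. Define

$$
\omega=\frac{w}{7\|g\|_\infty},\qquad\eta(y)=\omega\sum_{k\sim l}A_{lk}\frac{g_k(y)}{h_k},\qquad\mathbf t=(\eta'(y),1),\qquad\rho=\beta_4(x-\eta(y)).
$$

Then $\eta\in C_c^\infty(L^\circ)$, $|\eta|\le w/7$ and $|\eta'|\le CP$.

The function $\beta_4-\frac12(\beta_1+\beta_7)$ has zero integral and zero first moment. It therefore equals $\psi''$ for some $\psi\in C_c^\infty(K)$, and $|\psi^{(j)}|\le Cw^{1-j}$ for $j\le2$. Choose $\kappa\in C_c^\infty(L)$ equal to one on $L^\circ$, with $|\kappa^{(j)}|\le C(P/w)^j$ for $j\le2$. On $S$ define the stress field

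$$
\sigma=\begin{pmatrix}\psi\kappa''&-\psi'\kappa'\\-\psi'\kappa'&\psi''\kappa\end{pmatrix}+\rho\,\mathbf t\otimes\mathbf t-\beta_4(x)\,e_2\otimes e_2 .
$$

The last two terms cancel for $y\notin\operatorname{supp}\eta$. Hence $\sigma\in C_c^\infty(S)$, and $|\sigma|\le CP^2/w$. For $y\in L^\circ$,

$$
\sigma=\rho\,\mathbf t\otimes\mathbf t-\tfrac12(\beta_1+\beta_7)\,e_2\otimes e_2 .\tag{4.2}
$$

This is a curved cable in tension between two straight struts. The first and third terms in the definition of $\sigma$ are divergence free, and $\operatorname{div}(\rho\mathbf t)=0$. Therefore

$$
\operatorname{div}\sigma=\rho\,(\mathbf t\cdot\nabla)\mathbf t=\rho\,\eta''e_1 .\tag{4.3}
$$

Set $\theta_2=\sigma/\|\sigma\|_\infty$ on each duct, and $\theta_2=0$ outside the ducts.

**Proof of (b).** By (4.3),

$$
\int_S\sigma:E(u)=\omega\sum_{k\sim l}A_{lk}\widetilde X_k,\qquad\widetilde X_k=-h_k^{-1}\int_S\rho\,g_k''\,u_1 .
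$$

For each $y\in Y_k$, both $\rho(\cdot,y)$ and $\beta_{I_k^\circ}$ are probability densities on $I_k^\circ$. The two corresponding averages of $u_1(\cdot,y)$ differ by at most $\int_{I_k^\circ}|\partial_xu_1|\,dx$. Since $|g_k''|\le C/h_k$,

$$
|\widetilde X_k-X_k(u)|\le Ch_k^{-2}\int_{R_k}|\theta_1:E(u)| .
$$

Also $\omega^{-1}\int_S\sigma:E(u)\le CP^2w^{-2}\int_S(\theta_2:E(u))_+$. As $h_k\ge w/P$, (b) follows.

**Proof of (a).** Choose $\zeta_k\in C_c^\infty(I_k)$ equal to one on $I_k^\circ$, with $0\le\zeta_k\le1$ and $|\zeta_k'|\le CP/h_k$. Set

$$
\varphi_1=\sum_kX_k\,\zeta_k(x)\,g_k(y).
$$

Then $|\nabla\varphi_1|\le CP$. Whatever the second component, $X_k(\varphi)=X_k$ and $\theta_1:E(\varphi)=0$.

On the duct $S$, (L1) gives $\varphi_1=U(y):=\sum_{k\sim l}X_kg_k(y)$. Since $\int(g_k')^2=h_k$,

$$
\xi:=\int\eta'U'\,dy=\omega\,(AX)_l\le0 .
$$

Let $V\in C_c^\infty(L^\circ)$ be the primitive of $\xi\beta_{L^\circ}-\eta'U'$, which has zero integral. Choose a smooth cutoff $\chi$ equal to one on $K^4$, compactly supported in the middle three sevenths of $K$, with $|\chi'|\le C/w$. Set

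$$
\varphi_2=\chi(x-\eta(y))\,V(y)\quad\text{on }S,
$$

and $\varphi_2=0$ outside the ducts. From $|\eta'U'|\le CP$ we get $|V'|\le CP$ and $|V|\le CP|L^\circ|\le CP^2w$. Hence $|\nabla\varphi_2|\le CP^3$.

It remains to check that $\sigma:E(\varphi)\le0$ on $S$. For $y\notin L^\circ$ the strain vanishes. For $y\in L^\circ$ we use (4.2). On $(K^1\cup K^7)\times L$ we have $\varphi_2=0$, so the struts contribute nothing. Near a point where $\rho\ne0$ we have $\varphi=(U,V)$. Thus

$$
\sigma:E(\varphi)=\rho\,(\eta'U'+V')=\rho\,\xi\,\beta_{L^\circ}\le0 .\qquad∎
$$

### 4.3 A layout that preserves area

We now lay out the system (C0)–(C6) in a box $Q\subset\Omega$. After a translation, $Q=(0,2\ell)\times(0,\ell)$ with $\ell\le1/2$. Put

$$
N=10q^2,\qquad\ell_0=\ell,\qquad\ell_{i+1}=\ell_i(1-1/q)/q .
$$

**Squares.** Each node $\nu$ at level $i$ receives a square $I_\nu\times Y_\nu$ of side $\ell_i$, and an interval $O_\nu$ adjoining $I_\nu$ on the left. For the root, $I_\nu=(\ell,2\ell)$ and $Y_\nu=O_\nu=(0,\ell)$.

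Cut $Y_\nu$ into a bottom *band* of length $\ell_i/q$, followed by $q$ *rows* of length $\ell_{i+1}$. Cut $I_\nu$ into $q$ equal parts. Each part consists of an *aisle* of length $\ell_i/q^2$, followed by a *column* of length $\ell_{i+1}$. If $i<M$, the children of $\nu$ receive the $q^2$ products of a column and a row. For a child $\nu'$, the interval $O_{\nu'}$ is the aisle before its column.

Finally, cut every band and every aisle into $N$ equal *strips*. The first strip of each is left unused.

**Registers.** Each variable of $\nu$ receives its own strip of the band as its $y$-interval. There are at most $2q^2+2q<N$ variables. The $x$-interval spans $O_\nu$ and $I_\nu$, so the register protrudes into an aisle of the parent. The core omits the first strip of $O_\nu$ and the last column of $I_\nu$. For the root, the omitted left end is specified below.

**Ducts.** Each inequality (C0)–(C5) owned by $\nu$ receives its own strip of an aisle of $\nu$ as its $x$-interval. We use the aisle $O_{\nu'}$ if the inequality involves the child $\nu'$, and the first aisle otherwise. An aisle then holds at most $4q^2+4q+2<N$ ducts. The $y$-interval is $Y_\nu$. The core omits the first strip of the band and the upper half of the top row.

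**Inputs.** Let $k_0=\lceil\sqrt{2M+1}\,\rceil\le q$. Cut the $x$-interval $(0,\ell)$ into $k_0+1$ equal parts. The first is the omitted left end of the root's registers. Cut the $y$-interval $(\ell/2,\ell)$ into $k_0+1$ equal parts, and set the last aside. The remaining parts form a $k_0\times k_0$ array of rectangles. Use $2M+1$ of these as registers for the input variables, with the middle third as core.

Cut the middle third of each column of this array into $k_0$ equal intervals. Each inequality (C6) receives one of them, in the column of its input variable, as the $x$-interval of its duct. The $y$-interval is $(0,\ell)$. The core omits the first strip of the root's band and the part set aside. All these rectangles are counted as belonging to the root.

**Lemma 4.3.** *This layout is $40q^5$-regular. For the medium of Lemma 4.2 and every $u\in H_0^1$, the vector $X(u)$ satisfies*

$$
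\delta_i\le Cq^{18}\ell^{-2}\int_QZ_\theta(u),\qquad0\le i\le M .
$$

*Proof.* Call the square of $\nu$, minus the squares of its children, the frame of $\nu$. Different frames are disjoint. Apart from the input stage, the ducts of $\nu$ lie in its frame. The registers that enter this frame are those of $\nu$, which lie in its band, and those of its children. The latter lie above the band, in different aisles or at different heights. This gives the disjointness in (L1).

A duct in an aisle of $\nu$ meets exactly the registers of $\nu$ and those of the children in the adjacent column. An input duct meets exactly the registers of the root and the input registers in its column. In both cases the cores have been chosen so that (L1) holds, and (L2) follows.

All dimensions of rectangles belonging to a node at level $i$ lie in $[\ell_i/(10q^4),\,2\ell_i]$. Rectangles that meet belong to the same or adjacent levels, and $\ell_i\le2q\ell_{i+1}$. This proves (L3) with $P=40q^5$.

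Put $Q_\nu=(O_\nu\cup I_\nu)\times Y_\nu$. Up to null sets, $Q_\nu$ contains $S_l^*$ for every inequality $l$ owned by $\nu$. Lemma 4.2(b) gives

$$
\delta_\nu\le Cq^{18}\ell_i^{-2}\int_{Q_\nu}Z_\theta(u).
$$

The $q^{2i}$ sets $Q_\nu$ at level $i$ are disjoint, and

$$
q^{2i}\ell_i^2=\ell^2(1-1/q)^{2i}\ge\ell^2/4 .
$$

Averaging over the level proves the claim. ∎

### 4.4 Realization of an arbitrary table

**Theorem 4.4.** *Let $M\ge2$, and let $Q\subset\Omega$ be a $2\ell\times\ell$ box. There are loads $f_v\in C_c^\infty(Q;\mathbb R^2)$, depending affinely on $v\in\{0,1\}^M$, with*

$$
\|f_v\|_{C^s}\le C_s(\sqrt M/\ell)^{s+3}\qquad(s=0,1,2,\dots).\tag{4.4}
$$

*For every $B:\{0,1\}^M\to\{0,1\}$ there is a medium $\theta^B$ supported in $Q$ with the following properties, where $K_1=CM^{15}\ge1$ and $K_2=CM^{21}\ell^{-2}\ge1$.*

*(a) If $B(v)=1$, there is $\varphi_v\in C_c^\infty(Q;\mathbb R^2)$ with $(f_v,\varphi_v)=1$, $Z_{\theta^B}(\varphi_v)=0$ and $\|\nabla\varphi_v\|_\infty\le K_1$.*

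*(b) If $B(v)=0$, then $(f_v,u)\le K_2\int_QZ_{\theta^B}(u)$ for all $u\in H_0^1$.*

*Proof.* Define $f_v$ by $(f_v,u)=\Gamma_v(X(u))$. It is a combination, with coefficients $0$, $1$ and $-2$, of the functions (4.1) of the input registers. These registers are disjoint, do not depend on $B$, and have dimensions comparable to $\ell/\sqrt M$. This gives (4.4). The dependence on $v$ is affine because $p_{j,1-v_j}=v_jp_{j,0}+(1-v_j)p_{j,1}$.

Part (a) follows from Lemmas 4.1 and 4.2(a), since $P^3\le CM^{15}$. For (b), Lemmas 4.1 and 4.3 give

$$
(f_v,u)\le Cq^2(M+1)\,q^{18}\ell^{-2}\int_QZ_{\theta^B}(u).\qquad∎
$$

### 4.5 Reading the table from the solution

For $j\ge1$, let $Q_j$ be a $2\ell\times\ell$ box with $\ell=1/(4j^2)$. The widths sum to $\pi^2/12<1$, so the boxes can be placed disjointly in $\Omega$. We use $Q_j$ for tables with $M=2^j$. Define

$$
\begin{array}{lll}
s_*=\max\{s,\,150/(1-\alpha)\},&\quad\Lambda=\epsilon^{-2/(s_*+70)}&\quad\text{if }\alpha<1,\\[3pt]
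s_*=s,&\quad\Lambda=\min\{\epsilon^{-2/(s+70)},\,\mu^{1/75}\}&\quad\text{if }\alpha=1.
\end{array}\tag{4.5}
$$

Below, $\Lambda_0$ is a sufficiently large constant. It depends on $(s,\alpha,\mu)$ if $\alpha<1$, and only on $s$ if $\alpha=1$.

**Lemma 4.5.** *Let $\Lambda\ge\Lambda_0$, and let $M=2^j\in[8\Lambda,16\Lambda)$. There are $\lambda,t>0$, independent of $B$, such that all $\lambda f_v$ lie in $\mathcal F_s$ and the following holds. If a medium $\theta$ agrees with $\theta^B$ on $Q_j$, and $\|\widehat u-\mathcal S_\theta(\lambda f_v)\|\le\epsilon$, then*

$$
B(v)=1\iff(f_v,\widehat u)\ge3t .
$$

*Proof.* Take $\lambda=M^{-(s_*+4)/2}$ and $t=\lambda/(8K_1^2)$. Note that $\ell^{-1}=4\log_2^2M$. For $\Lambda_0$ large we have

$$
\lambda f_v\in\mathcal F_s,\qquad8\lambda^{1-\alpha}K_1^2K_2^2<\mu,\qquad\epsilon\|f_v\|\le t.\tag{4.6}
$$

The first statement follows from (4.4). For the second, $8K_1^2K_2^2\le M^{73}$, while $\lambda^{1-\alpha}\le M^{-75}$ if $\alpha<1$ and $\mu\ge(M/16)^{75}$ if $\alpha=1$. For the third, $\|f_v\|\le M^2$ and $t\ge\lambda M^{-30}/C$, while

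$$
\epsilon\le(16/M)^{(s_*+70)/2}=C_{s_*}\lambda M^{-33}.
$$

Let $u=\mathcal S_\theta(\lambda f_v)$ and $R=(f_v,u)$. By (4.6), it suffices to show that $R\ge4t$ if $B(v)=1$ and $R<2t$ if $B(v)=0$.

If $B(v)=1$, the reinforcement terms vanish on positive multiples of $\varphi_v$. Hence

$$
-\lambda R\le\Pi_{\lambda f_v}(u)\le\Pi_{\lambda f_v}(\lambda K_1^{-2}\varphi_v)\le-\frac{\lambda^2}{2K_1^2},
$$

and $R\ge4t$.

If $B(v)=0$, suppose that $R\ge2t=\lambda/(4K_1^2)$. Theorem 4.4(b), Jensen's inequality and $\Pi_{\lambda f_v}(u)\le0$ give

$$
\frac\mu2\Big(\frac R{K_2}\Big)^{1+\alpha}\le\frac\mu2\int_\Omega Z_\theta(u)^{1+\alpha}\le\lambda R .
$$

Thus $\mu\le2\lambda K_2^{1+\alpha}R^{-\alpha}\le8\lambda^{1-\alpha}K_1^2K_2^2$, which contradicts (4.6). ∎

### 4.6 Generalization error

**Theorem 4.6.** *There is a medium $\theta^\star$, independent of $\alpha$, $\mu$, $s$ and $\epsilon$, such that the following hold whenever the quantity $\Lambda$ in (4.5) is at least $\Lambda_0$.*

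1. *Every operator network that is $\epsilon$-accurate for $\theta^\star$ has size at least $e^\Lambda$.*
2. *Every learning method of accuracy $\epsilon$ uses $J\ge\epsilon_h^3\,e^\Lambda$ samples.*
3. *If a family of maps contains an $\epsilon$-accurate member for every medium, then it has at least $2^{e^\Lambda}$ members.*

*Proof.* Take $M=2^j$, $\lambda$ and $t$ from Lemma 4.5. That lemma shows that a map which is $\epsilon$-accurate for $\theta^B$ determines $B$. There are $2^{2^M}$ tables, and $2^M\ge e^\Lambda$. This proves part 3.

For part 2, draw $B$ uniformly, let $\theta=\theta^B$, and answer all queries by rounding. By averaging, some value of the method's random seed gives an accurate result for at least half of the tables. With this seed fixed, the result depends only on the $J$ answers, which contain at most $CJ\epsilon_h^{-3}$ bits. Therefore $CJ\epsilon_h^{-3}\ge2^M-1$. Since $M\ge8\Lambda$, part 2 follows.

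For part 1 we use the following bound of Karpinski and Macintyre, in the form given in [19, Theorem 8.14]. Suppose a family of $\{0,1\}$-valued functions has at most $n$ real parameters and is evaluated by at most $n$ arithmetic operations, exponentials and comparisons. Then its Vapnik–Chervonenkis dimension is at most $Cn^4$.

Consider programs with $M$ inputs and at most $n=\lfloor2^{M/5}\rfloor$ steps, followed by a sign test. Apart from the values of their constants, there are at most $(C(n+M))^{Cn}$ such programs. By Sauer's lemma, each yields at most $(2^M+1)^{Cn^4}$ functions on $\{0,1\}^M$ as its constants vary. The total number of tables computed in this way is at most

$$
2^{CM2^{4M/5}}.\tag{4.7}
$$

For large $M$ this is less than $2^{2^M}$. For each such $M=2^j$, choose a table $B_j$ that is not among them, and let $\theta^\star=\theta^{B_j}$ on $Q_j$. Put $\theta^\star=0$ elsewhere.

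Suppose a network of size $T$ is $\epsilon$-accurate for $\theta^\star$. By Lemma 4.5,

$$
B_j(v)=1\iff\sum_{i=1}^p\mathcal N_i(\lambda\mathcal Pf_v)\,(f_v,\tau_i)-3t\ge0 .
$$

The components of $\lambda\mathcal Pf_v$ and the numbers $(f_v,\tau_i)$ are affine functions of $v$. So the expression on the right is computed by a program of at most $CMT$ steps. The choice of $B_j$ forces $CMT\ge2^{M/5}$. Since $(\log2)/5>1/8$, we obtain $T\ge e^{M/8}\ge e^\Lambda$ for large $M$. ∎

Some consequences deserve mention.

- **The covering bound is nearly optimal.** Let $\alpha<1$ and $s\ge150/(1-\alpha)$. For small $\epsilon$, the least size $T(\epsilon)$ of an accurate network for $\theta^\star$ satisfies
$$
\epsilon^{-2/(s+70)}\le\log T(\epsilon)\le C_s\,\epsilon^{-2/s}.
$$
The two exponents agree to leading order as $s\to\infty$. We have not tried to optimize the numbers 70 and 150.
- **The nonlinearity may be weak.** Any $\mu>0$ and any $\alpha<1$ are allowed. For $\mu=0$ the cost is polynomial, by Remark 3.3.
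- **Accurate data do not help.** The sample bound remains exponential even for $\epsilon_h=e^{-\Lambda/4}$.
- **Contrast matters for nonlinear laws.** For $\alpha=1$ and $\epsilon=\mu^{-(s+70)/150}$, the cost is at least $\exp(\mu^{1/75})$. The bound of Remark 3.3 for linear laws is independent of the contrast.

## 5 Extensions

**Higher dimensions.** Let $\Omega=(0,1)^d$ with $d\ge3$. Extend $\theta^B$ constantly in the new variables $x'$, acting only on the in-plane strain. Multiply $f_v$ and $\varphi_v$ by a fixed $\zeta\in C_c^\infty((0,1)^{d-2})$ with $\zeta\ge0$ and $\int\zeta^2=1$.

The in-plane strain of $\varphi_v$ is multiplied by $\zeta(x')$, so Theorem 4.4(a) persists. Part (b) is applied on each slice and integrated against $\zeta$. Theorem 4.6 follows with constants depending on $d$, and with $\epsilon_h^{d+1}$ in place of $\epsilon_h^3$.

**Average error.** A Hamming ball of radius $2^M/4$ contains at most $2^{0.82\cdot2^M}$ tables. By (4.7), $B_j$ can therefore be chosen at distance more than $2^M/4$ from every table counted there. In parts 2 and 3, the count $2^M$ is replaced by $0.18\cdot2^M$.

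Theorem 4.6 thus remains true if accuracy is required on only three quarters of the loads $\lambda f_v$. By Chebyshev's inequality, it also holds for root-mean-square error $\epsilon/2$ under the uniform distribution on these loads. This distribution depends on $\epsilon$.

## 6 Conclusions

The exponential costs known for abstract Lipschitz operators already occur for a well-posed elliptic boundary value problem with a local, strongly convex energy. For this class, neither the choice of architecture within Definition 3.1 nor the choice of training method can replace the covering bound by an algebraic rate. A nonlinear error theory for variationally mimetic networks must therefore use further information, such as quantitative spatial regularity of the medium or a bound on the tangent stiffness. In the latter case its constants or exponents must deteriorate with that bound.

The result has three limits. The construction uses vector-valued displacements and does not decide the scalar case. The sample bound concerns data of finite $L^2$ accuracy, and we make no claim for exact data or for data that resolve the microscopic strain. Finally, for $\alpha=1$ and fixed $\mu$, the theorem gives no growth as $\epsilon\to0$.
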